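# On the Optimization Landscape of Linear Networks under Weight Decay: Sharp Guarantees with Non-Whitened Inputs

Claude

*Autonomous unpublished manuscript*

## Abstract

A two-layer linear network trained with the square loss has no spurious local minimizers when there is no weight decay, or when the inputs are whitened. We analyze the remaining case, in which the data, the width and the weight decay are all arbitrary. Let $\kappa$ be the condition number of the input covariance, and let $\omega=(1+\kappa)/(2\sqrt\kappa)$. We prove that every second-order critical point attains at least a fraction $1/\omega^2$ of the best possible decrease of the objective from the origin. Its objective is also at most the global minimum for a weight decay $\omega$ times larger. Both constants are exact at every width. We further show that every nonsingular, non-isotropic covariance admits spurious local minimizers, and that exact training is $\exists\mathbb R$-complete even when $\kappa$ is arbitrarily close to one.

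## 1 Introduction

The two-layer linear network is the basic example of a nonconvex model that local search trains to optimality. It also describes reduced-rank regression and the low-rank adaptation of a linear layer. Under the square loss, its landscape is known to be benign at every width in two settings.

- **No weight decay.** Every critical point is a global minimizer or a strict saddle. This goes back to Baldi and Hornik [1], whose assumptions on the data were relaxed in [2].
- **Whitened inputs.** The same conclusion holds with weight decay when the input covariance is a multiple of the identity, by a theorem of Zhou et al. [3].

The two results do not combine, because the change of variables that whitens the inputs also changes the penalty. Analyses with weight decay have therefore relied on special structure: autoencoding [4], a scalar output [5], orthogonal inputs [6], or input and input–output covariances with common singular vectors [7]. The work [6] notes its restriction to orthogonal inputs as a limitation, and [7] treats non-aligned data perturbatively.

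A second line of work allows general strongly convex losses and compares critical points with the solution of the convex nuclear norm problem [8, 9, 10]. Its thresholds are now tight [9], but they require the width to be at least the rank of that solution. They do not apply when the hidden layer is a true bottleneck. The closest results that do apply are [11, 12], which concern rank-constrained problems. They relate second-order critical points to fixed points of projected gradient descent, and compare such points with matrices whose rank is smaller by a factor $\kappa^2$.

These works leave a basic question open. *For general data and any width, how far from optimal can a local minimizer be?*

**Contributions.** We answer this question with exact constants.

- **A guarantee for all second-order critical points.** We bound the suboptimality of each such point using only $\omega=(1+\kappa)/(2\sqrt\kappa)$. No assumption is made on the labels, the width or the strength of the weight decay.
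- **Matching spurious local minimizers.** The constant $\omega$ cannot be lowered at any width. Among nonsingular covariances, only multiples of the identity give a benign landscape for all labels and widths.
- **The complexity of exact training.** Closing the remaining gap is as hard as solving a general system of polynomial equations over the reals.

Treating the loss as a generic strongly convex function gives $\kappa$ in place of $\omega$ (see Corollary 3.2). Our analysis improves the gap from order $\kappa-1$ to order $(\kappa-1)^2$ for nearly whitened data. For ill-conditioned data, it improves the sufficient overparameterization factor from $\kappa^2$ to about $\kappa/4$.

## 2 The Problem Setup

### 2.1 Two-Layer Networks with Weight Decay

Let $X\in\mathbb R^{m\times N}$ be a nonzero matrix of inputs and $Y\in\mathbb R^{K\times N}$ a matrix of labels. For a width $d\ge1$ and a weight decay $\lambda>0$, we consider

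$$
\min_{A\in\mathbb R^{K\times d},\,B\in\mathbb R^{m\times d}}\ f(A,B):=\frac12\|AB^\top X-Y\|_F^2+\frac\lambda2\big(\|A\|_F^2+\|B\|_F^2\big). \tag{1}
$$

Unequal penalties on the two layers reduce to (1) by rescaling. A *second-order critical point* has zero gradient and a positive semidefinite Hessian. Every local minimizer is such a point, and all other critical points are strict saddles.

By the variational form of the nuclear norm [13], the optimal value at width $r$ is

$$
f_r^\star=\min_{\operatorname{rank}Z\le r}F(Z),\qquad F(Z):=\frac12\|ZX-Y\|_F^2+\lambda\|Z\|_*.
$$

We write $f_0=\frac12\|Y\|_F^2$ for the value at the origin.

### 2.2 Measuring the Anisotropy of the Inputs

Let $\Sigma=XX^\top$, and let $\kappa$ be the ratio of its largest eigenvalue to its smallest *nonzero* eigenvalue. Define

$$
\omega:=\frac{1+\kappa}{2\sqrt\kappa}=1+\frac{(\sqrt\kappa-1)^2}{2\sqrt\kappa}. \tag{2}
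$$

The number $\omega^2$ is the constant in the classical Kantorovich inequality. It equals one exactly when the inputs are whitened on their span, up to scale.

## 3 Main Theoretical Results

### 3.1 Near-Optimality of All Second-Order Critical Points

**Theorem 3.1 (Landscape for general inputs).** *Let $(A,B)$ be a second-order critical point of (1). Put $Z=AB^\top$, and let $\sigma$ be the $d$-th singular value of $ZX$, with $\sigma=0$ if $\operatorname{rank}(ZX)<d$.*

1. *For every $Z'$ of rank at most $d$,*
$$
f(A,B)-F(Z')\le(\omega-1)\min\Big\{\lambda\|Z'\|_*,\ \tfrac12\|(Z-Z')X\|_F^2\Big\}. \tag{3}
$$
*In particular, $f(A,B)\le\omega f_d^\star$.*

2. *For every $1\le r\le d$,*
$$
f(A,B)-f_r^\star\le\tfrac12(\omega^2r-d)\,\sigma^2. \tag{4}
$$
*In particular, $f(A,B)\le f_r^\star$ whenever $d\ge\omega^2r$.*

3. *The decrease from the origin satisfies*
$$
f_0-f(A,B)\ge\frac1{\omega^2}\,(f_0-f_d^\star)=\frac{4\kappa}{(1+\kappa)^2}\,(f_0-f_d^\star). \tag{5}
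$$

The proof is in Appendix A. We make several remarks on the statement.

- **Relation to the known benign cases.** At $\kappa=1$, every second-order critical point is a global minimizer, which recovers [3, Theorem 3.2]. The first bound in (3) also vanishes as $\lambda\to0$, in agreement with [1, 2].

- **A computable certificate.** With $r=d$, the right side of (4) depends only on the inputs and the trained network. It is small when the weakest learned direction contributes little to the predictions. It applies to the limit of any method that avoids strict saddles, such as randomly initialized gradient descent with a small step size [14].

- **Random inputs.** Suppose $X$ has independent standard Gaussian entries and $\min(m,N)/\max(m,N)\to\gamma\in(0,1)$. The limits of its extreme singular values [15] give $\omega\to(1+\gamma)/(1-\gamma)$. The resulting guarantee holds simultaneously for all labels, widths and weight decays.

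- **Proof technique.** For whitened inputs, [3] balances the two factors and finds negative curvature by exchanging the weakest learned singular pair for an unlearned one. We use that normal form and that type of exchange. For general inputs, however, the penalty depends on the singular vectors of $Z$, while the loss depends on those of $ZX$. We construct two exchange directions, each of which loses a factor $\omega$ in one of these terms and nothing in the other. We then combine the exchanges through a decomposition that is optimal for two nuclear norms at once.

The last two bounds extend beyond the square loss.

**Corollary 3.2 (Strongly convex losses).** *Replace $\frac12\|ZX-Y\|_F^2$ by $\ell(ZX)$, where $\ell$ is $C^2$ and $0\prec\mu I\preceq\nabla^2\ell\preceq\beta I$. Put $f_0=\ell(0)$ and $\theta=\omega\beta/\mu$. Then every second-order critical point satisfies, for $1\le r\le d$,*

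$$
f(A,B)-f_r^\star\le\tfrac\mu2(\theta^2r-d)\sigma^2,\qquad f_0-f(A,B)\ge\theta^{-2}(f_0-f_d^\star).
$$

### 3.2 Spurious Local Minimizers and Sharpness

The constants in Theorem 3.1 cannot be improved, even if we consider only local minimizers.

**Theorem 3.3 (Sharpness).** *Fix $\lambda>0$.*

1. *For every $\kappa>1$ and $1\le r\le d$, there is an $X$ with condition number $\kappa$ and the following property. If $\omega$ is replaced by any smaller number, then each of the two bounds in (3), as well as (4) and (5), fails for some $Y$ at some local minimizer.*

2. *Suppose $XX^\top$ is nonsingular and not a multiple of the identity. For every $1\le d<m$, there is a $Y\in\mathbb R^{m\times N}$ for which (1) has a local minimizer that is not global.*

The proof is in Appendix B. In particular, $\lceil\omega^2r\rceil$ is the exact worst-case width at which every local minimizer is as good as the best network of width $r$.

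### 3.3 Can the Remaining Gap Be Closed?

Spurious minimizers obstruct local search, but another algorithm might still find the optimum. To address this, recall that $\exists\mathbb R$ is the class of problems that reduce in polynomial time to the solvability of polynomial systems over the reals. It contains NP.

**Theorem 3.4 (Complexity of exact training).** *Fix rationals $\lambda,\varepsilon>0$. Given rational $X,Y$, a width $d$ and a rational threshold $c$, deciding whether $f_d^\star\le c$ is $\exists\mathbb R$-complete. This remains true for inputs with $\kappa\le1+\varepsilon$.*

The proof is in Appendix C. Earlier $\exists\mathbb R$-completeness results for training use linear activations on a specially designed sparse architecture [16], or ReLU activations on a fully connected one [17]. Fully connected linear networks without weight decay are efficiently trainable [18]. With weight decay, Theorem 3.4 shows that the decision problem is not even in NP unless $\mathrm{NP}=\exists\mathbb R$.

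## 4 A Worked Example

Take $d=1$, $\lambda=100$, $X=\operatorname{diag}(2,1)$ and $Y=\operatorname{diag}(60,112)$. Then $\kappa=4$, $\omega=5/4$ and $f_0=8072$.

By Lemma B.1, the balanced factorization of $Z=\operatorname{diag}(5,0)$ is a local minimizer, because $112^2<120\cdot105$. Its value is $8022$, whereas $F(\operatorname{diag}(0,12))=8000$. It is therefore suboptimal by at least $22$.

Here $\sigma=10$. Without reference to any competing solution, (4) certifies that the gap is at most $28.125$.

## 5 Conclusion

We determined the worst-case quality of second-order critical points of two-layer linear networks with weight decay, for arbitrary data and widths. One constant $\omega$ gives the exact inflation of the penalty, the exact fraction of the optimal decrease, and the exact overparameterization needed to compete with a given width.

**Remaining questions.** We do not claim that the derived bound $f(A,B)\le\omega f_d^\star$ is sharp. For large $\kappa$, our results place the worst ratio $f(A,B)/f_d^\star$ between orders $\kappa^{1/3}$ (Appendix B) and $\kappa^{1/2}$. Also, (5) has no direct analogue with three or more layers, where the origin is always a local minimizer [5]. Guarantees for deeper networks would have to account for the rank of the critical point.

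## References

[1] P. Baldi and K. Hornik. Neural networks and principal component analysis: Learning from examples without local minima. *Neural Networks*, 1989.

[2] Z. Zhu, D. Soudry, Y. C. Eldar and M. B. Wakin. The global optimization geometry of shallow linear neural networks. *J. Math. Imaging Vision*, 2020.

[3] J. Zhou, X. Li, T. Ding, C. You, Q. Qu and Z. Zhu. On the optimization landscape of neural collapse under MSE loss: Global optimality with unconstrained features. *ICML*, 2022.

[4] D. Kunin, J. Bloom, A. Goeva and C. Seed. Loss landscapes of regularized linear autoencoders. *ICML*, 2019.

[5] L. Ziyin, B. Li and X. Meng. Exact solutions of a deep linear network. *NeurIPS*, 2022.

[6] P. Chen, R. Jiang and P. Wang. A complete loss landscape analysis of regularized deep matrix factorization. arXiv:2506.20344.

[7] B. Ladewig, I. T. Ersoy and K. Wiesner. Cascading through the hierarchy: Regularizer-induced feature detection as phase transitions in deep linear neural networks. arXiv:2608.06597.

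[8] Q. Li, Z. Zhu and G. Tang. The non-convex geometry of low-rank matrix optimization. *Information and Inference*, 2019.

[9] W. Ouyang, T. K. Pong and M.-C. Yue. Burer–Monteiro factorizability of nuclear norm regularized optimization. arXiv:2505.00349.

[10] J. Kim, J. Kim and E. K. Ryu. LoRA training provably converges to a low-rank global minimum or it fails loudly (but it probably won't fail). arXiv:2502.09376.

[11] W. Ha, H. Liu and R. F. Barber. An equivalence between critical points for rank constraints versus low-rank factorizations. *SIAM J. Optim.*, 2020.

[12] H. Liu and R. F. Barber. Between hard and soft thresholding: Optimal iterative thresholding algorithms. *Information and Inference*, 2020.

[13] N. Srebro, J. Rennie and T. Jaakkola. Maximum-margin matrix factorization. *NIPS*, 2004.

[14] J. D. Lee, I. Panageas, G. Piliouras, M. Simchowitz, M. I. Jordan and B. Recht. First-order methods almost always avoid strict saddle points. *Math. Program.*, 2019.

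[15] Z. D. Bai and Y. Q. Yin. Limit of the smallest eigenvalue of a large dimensional sample covariance matrix. *Ann. Probab.*, 1993.

[16] M. Abrahamsen, L. Kleist and T. Miltzow. Training neural networks is $\exists\mathbb R$-complete. *NeurIPS*, 2021.

[17] D. Bertschinger, C. Hertrich, P. Jungeblut, T. Miltzow and S. Weber. Training fully connected neural networks is $\exists\mathbb R$-complete. *NeurIPS*, 2023.

[18] C. Brand, R. Ganian and M. Rocton. New complexity-theoretic frontiers of tractability for neural network training. *NeurIPS*, 2023. Full version: arXiv:2607.20811.

[19] R. Bhatia. *Positive Definite Matrices*. Princeton University Press, 2007.

[20] M. Schaefer. Realizability of graphs and linkages. In *Thirty Essays on Geometric Graph Theory*, Springer, 2013.

# Appendices

**Notation and organization.** We write $\|\cdot\|$ for the Euclidean norm of a vector or the spectral norm of a matrix, and $\langle\cdot,\cdot\rangle$ for the trace inner product. Given $Z=AB^\top$, put $G=(Y-ZX)X^\top$. The Hessian of $f$ is the quadratic form

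$$
\|(\Delta_AB^\top+A\Delta_B^\top)X\|_F^2-2\langle G,\Delta_A\Delta_B^\top\rangle+\lambda\big(\|\Delta_A\|_F^2+\|\Delta_B\|_F^2\big). \tag{6}
$$

Appendix A proves the guarantees, Appendix B their sharpness, and Appendix C the complexity result.

## A Proof of Theorem 3.1 and Corollary 3.2

We first reduce to the case

$$
I\preceq\Sigma\preceq\kappa I. \tag{7}
$$

At a critical point, $\lambda B=G^\top A$, so the columns of $B$ lie in the range of $X$. Restricting $B$ to that range preserves second-order criticality. Projecting the rows of a competitor $Z'$ onto that range preserves $Z'X$ and increases neither its rank nor its nuclear norm. We may therefore assume $\Sigma\succ0$.

Next, the substitution $(X,A,B,\lambda)\mapsto(X/c,\sqrt cA,\sqrt cB,\lambda/c)$ preserves $f$, $ZX$ and $\lambda\|Z\|_*$. A suitable $c>0$ gives (7), which we assume throughout this appendix.

### A.1 Main Proof

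**Proof of Theorem 3.1.** By Lemma A.1, $f(A,B)=F(Z)$, and every $Z'$ satisfies

$$
F(Z)-F(Z')=\langle G,Z'\rangle-\lambda\|Z'\|_*-\tfrac12\|(Z-Z')X\|_F^2. \tag{8}
$$

If $\operatorname{rank}Z<d$, the same lemma gives $\|G\|\le\lambda$. Then $Z$ minimizes $F$ over all matrices and $\sigma=0$, so all claims hold.

Assume now that $Z=USV^\top$ is a compact SVD of rank $d$. Let $P=I-UU^\top$ and $Q=I-VV^\top$. Let $R$ be the projection onto the orthogonal complement of the range of $X^\top V$. Thus $P$ and $R$ project onto the complements of the column and row spaces of $ZX$.

Given $Z'$, put $M=PZ'Q$. Since $V^\top XR=0$, we can define

$$
\rho:=\|MXR\|_*=\|PZ'XR\|_*.
$$

Let $O$ be the partial isometry in the polar decomposition of $M$. Then $\|UV^\top+O\|\le1$, so $\|Z'\|_*\ge\langle UV^\top,Z'\rangle+\|M\|_*$. Lemma A.1 gives $G=\lambda UV^\top+PGQ$, and hence

$$
\langle G,Z'\rangle-\lambda\|Z'\|_*\le\langle G,M\rangle-\lambda\|M\|_*.
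$$

Decompose $M$ by Lemma A.3 with $\Gamma=XR$, and apply Lemma A.2 to each normalized rank-one term. Summing gives

$$
\langle G,M\rangle\le\lambda\|M\|_*+\omega\sigma\rho,\qquad
\langle G,M\rangle\le\omega\lambda\|M\|_*+\sigma\rho.
$$

Substituting in (8) and using $\|M\|_*\le\|Z'\|_*$, we obtain

$$
F(Z)-F(Z')\le\omega\sigma\rho-\tfrac12\|(Z-Z')X\|_F^2, \tag{9}
$$

$$
F(Z)-F(Z')\le(\omega-1)\lambda\|Z'\|_*+\sigma\rho-\tfrac12\|(Z-Z')X\|_F^2. \tag{10}
$$

If $\operatorname{rank}Z'\le d$, Lemma A.4 with $\theta=1$ and $r=d$ gives $\sigma\rho\le\frac12\|(Z-Z')X\|_F^2$. Together with (9) and (10), this proves (3).

If $\operatorname{rank}Z'\le r$, then (9) and Lemma A.4 with $\theta=\omega$ prove (4).

Finally, (8) at $Z'=0$ gives $f_0-F(Z)=\frac12\|ZX\|_F^2\ge\frac12d\sigma^2$. By (4) with $r=d$, it follows that $F(Z)-f_d^\star\le(\omega^2-1)(f_0-F(Z))$. This is (5). ∎

**Proof of Corollary 3.2.** Put $G=-\nabla\ell(ZX)X^\top$. The first-order equations, and hence the normal form in Lemma A.1, are unchanged. Identity (8) becomes an upper bound in which $\frac12$ is replaced by $\frac\mu2$.

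The Hessian is at most (6) with its first term multiplied by $\beta$. The rank-deficient case is therefore unchanged, and Steps 1 and 2 of Lemma A.2 give $u^\top Gq\le\lambda+\beta\omega\sigma D$. In place of (9), we get

$$
F(Z)-F(Z')\le\mu\big(\theta\sigma\rho-\tfrac12\|(Z-Z')X\|_F^2\big).
$$

Lemma A.4 gives the first claim. The second follows from $f_0-F(Z)\ge\frac\mu2d\sigma^2$. ∎

### A.2 Supporting Lemmas

The first lemma is the known balanced normal form; see [3, Appendix B] and [9, Proposition 3.2].

**Lemma A.1.** *Let $(A,B)$ be a critical point. After multiplying both factors on the right by one orthogonal matrix,*

$$
A=[US^{1/2},\,0],\qquad B=[VS^{1/2},\,0],\qquad GV=\lambda U,\qquad G^\top U=\lambda V,
$$

*where $Z=USV^\top$ is a compact SVD. Moreover, $f(A,B)=F(Z)$ and (8) holds. If the point is second-order critical and $\operatorname{rank}Z<d$, then $\|G\|\le\lambda$.*

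**Proof.** The first-order equations are $GB=\lambda A$ and $G^\top A=\lambda B$. They give $\lambda A^\top A=A^\top GB=\lambda B^\top B$. Diagonalizing this common Gram matrix gives the stated form, and also $f(A,B)=F(Z)$. Expanding the square loss around $Z$ and using $\langle G,Z\rangle=\lambda\|Z\|_*$ gives (8).

If the rank is less than $d$, the last columns of $A$ and $B$ vanish. For unit vectors $u,q$, take $\Delta_A=ue_d^\top$ and $\Delta_B=qe_d^\top$ in (6). This gives $u^\top Gq\le\lambda$. ∎

The next lemma is the main step.

**Lemma A.2 (Two exchange inequalities).** *Let $(A,B)$ be second-order critical with $\operatorname{rank}Z=d$. Let $u,q$ be unit vectors with $U^\top u=0$ and $V^\top q=0$. Put $\nu=u^\top Gq$ and $D=\|RX^\top q\|$. Then*

$$
\nu\le\lambda+\omega\sigma D\qquad\text{and}\qquad\nu\le\omega\lambda+\sigma D.
$$

**Proof.** Put $\bar U=[U,u]$, $\bar V=[V,q]$, $\bar\Sigma=\bar V^\top\Sigma\bar V$ and $\Xi=\bar\Sigma^{-1}$. Let $\Sigma_0=V^\top\Sigma V$ be the leading block of $\bar\Sigma$. Both $\bar\Sigma$ and $\Sigma_0$ have spectrum in $[1,\kappa]$.

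Write $e=e_{d+1}$, and identify $\mathbb R^d$ with $e^\perp$. The squared distance from $X^\top q$ to the range of $X^\top V$ is a Schur complement of $\bar\Sigma$, so

$$
D^2=1/(e^\top\Xi e)\in[1,\kappa].
$$

The smallest eigenvalue of $S\Sigma_0S$ is $\sigma^2$. Let $w\in\mathbb R^d$ be a corresponding unit eigenvector.

*Step 1: The Hessian in these coordinates.* Write $S=\operatorname{diag}(s_i)$. We claim that every matrix $J=\begin{bmatrix}J_0&z\\x^\top&0\end{bmatrix}$ of order $d+1$ satisfies

$$
2\nu\,x^\top S^{-1}z\le\operatorname{tr}(J\bar\Sigma J^\top)+\lambda\Big[x^\top S^{-1}x+z^\top S^{-1}z+\sum_{i<j\le d}\frac{(J_{ij}-J_{ji})^2}{s_i+s_j}\Big]. \tag{11}
$$

Define $E\in\mathbb R^{d\times d}$ by $E_{ij}=(J_{ij}-J_{ji})s_j/(s_i+s_j)$. Then $E-E^\top=J_0-J_0^\top$, so $H=(J_0-E)/2$ is symmetric. Take

$$
\Delta_A=\bar U\begin{bmatrix}H+E\\x^\top\end{bmatrix}S^{-1/2},\qquad
\Delta_B=\bar V\begin{bmatrix}H\\z^\top\end{bmatrix}S^{-1/2}.
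$$

We have $\Delta_AB^\top+A\Delta_B^\top=\bar UJ\bar V^\top$ and $\bar U^\top G\bar V=\operatorname{diag}(\lambda I_d,\nu)$. Hence (6) equals

$$
\operatorname{tr}(J\bar\Sigma J^\top)+\lambda\|ES^{-1/2}\|_F^2+\lambda x^\top S^{-1}x+\lambda z^\top S^{-1}z-2\nu x^\top S^{-1}z.
$$

The quantity $\|ES^{-1/2}\|_F^2$ is the sum over $i<j$ in (11). Nonnegativity of the Hessian proves the claim.

*Step 2: The first inequality.* Put $\eta=\|S^{-1}w\|$ and $p=S^{-1}w/\eta$. Choose

$$
\Lambda=pe^\top+ep^\top+h\,ee^\top,\qquad J=\frac{\Lambda+\kappa\,\Xi\Lambda\Xi}{1+\kappa},
$$

where $h$ is determined by $e^\top Je=0$. This is possible because the coefficient of $h$ in $e^\top Je$ is positive. The matrix $J$ is symmetric, so $z=x$. Put $\zeta:=\langle J,\Lambda\rangle=2p^\top x$.

In an orthonormal eigenbasis of $\bar\Sigma$, with eigenvalues $a_i$, we have $J_{ij}=\phi_{ij}\Lambda_{ij}$, where $\phi_{ij}=(1+\kappa/(a_ia_j))/(1+\kappa)$. Since $a+\kappa/a\le1+\kappa$ on $[1,\kappa]$,

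$$
\frac{a_i+a_j}2\,\phi_{ij}=\frac{(a_i+\kappa/a_i)+(a_j+\kappa/a_j)}{2(1+\kappa)}\le1.
$$

Therefore $\operatorname{tr}(J\bar\Sigma J)=\sum_{i,j}\frac{a_i+a_j}2\phi_{ij}^2\Lambda_{ij}^2\le\zeta$. By (11),

$$
2(\nu-\lambda)\,x^\top S^{-1}x\le\zeta. \tag{12}
$$

We next bound $\zeta$ from below. Let $\Lambda_2$ and $\Xi_2$ be the compressions of $\Lambda$ and $\Xi$ to the orthonormal pair $p,e$. Then $\det\Lambda_2=-1$. The block inverse formula gives

$$
\det\Xi_2=(e^\top\Xi e)\,p^\top\Sigma_0^{-1}p=(D\sigma\eta)^{-2}.
$$

Every $2\times2$ matrix $C$ satisfies $\|C\|_F^2\ge2|\det C|$. With the AM–GM inequality, this yields

$$
\zeta=\frac{\|\Lambda_2\|_F^2+\kappa\|\Xi_2^{1/2}\Lambda_2\Xi_2^{1/2}\|_F^2}{1+\kappa}
\ge\frac{2(1+\kappa\det\Xi_2)}{1+\kappa}\ge\frac2{\omega D\sigma\eta}.
$$

Finally, Cauchy–Schwarz gives

$$
\eta^2\zeta^2/4=(w^\top S^{-1}x)^2\le(w^\top S^{-1}w)(x^\top S^{-1}x)\le\eta\,x^\top S^{-1}x.
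$$

Substituting in (12), we get $\nu-\lambda\le2/(\eta\zeta)\le\omega\sigma D$.

*Step 3: The second inequality.* Put $T=S/\sigma=\operatorname{diag}(t_i)$. By the choice of $\sigma$ and $w$,

$$
T^{-2}\preceq\Sigma_0\preceq\kappa I,\qquad\Sigma_0Tw=T^{-1}w. \tag{13}
$$

Let $y=D^2\Xi e=(y_0,1)$, so that $\bar\Sigma y=D^2e$ and $y^\top\bar\Sigma y=D^2$. Choose

$$
J=D\,e(Tw)^\top+wy^\top.
$$

Then $x=DTw$, $z=w$, $J_0=wy_0^\top$ and $\operatorname{tr}(J\bar\Sigma J^\top)=2D^2$. The Cauchy matrix $[1/(t_i+t_j)]$ is positive semidefinite, so

$$
\sum_{i<j\le d}\frac{(w_iy_j-w_jy_i)^2}{t_i+t_j}
=\sum_{i,j\le d}\frac{w_i^2y_j^2-w_iy_iw_jy_j}{t_i+t_j}
\le\sum_{i,j\le d}\frac{w_i^2y_j^2}{t_i+t_j}.
$$

Multiplying (11) by $\sigma/(2D)$ now gives

$$
\nu\le\sigma D+\frac\lambda2\sum_iw_i^2g(t_i),\qquad
g(t):=Dt+\frac1{Dt}+\frac1D\sum_{j\le d}\frac{y_j^2}{t+t_j}. \tag{14}
$$

It remains to show that $\sum_iw_i^2g(t_i)\le2\omega$. Define

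$$
\chi(t)=\kappa t^2+t^{-2}-1-\kappa=(t^2-1)(\kappa-t^{-2}),\qquad\alpha=D/\sqrt\kappa,\qquad\gamma=-\chi(\alpha).
$$

Here $\kappa^{-1/2}\le\alpha\le1$, so $\gamma\ge0$.

Any symmetric $C$ with spectrum in $[1,\kappa]$ satisfies $C^2+\kappa I\preceq(1+\kappa)C$. Test this on $Tw$ with $C=\Sigma_0$, and on $y$ with $C=\bar\Sigma$. We obtain

$$
\sum_iw_i^2\chi(t_i)\le0,\qquad\|y_0\|^2\le\alpha^2\gamma. \tag{15}
$$

Testing $\bar\Sigma+\kappa\Xi\preceq(1+\kappa)I$ on $e$, and using (13), gives

$$
\|T^{-1}y_0\|^2\le(y-e)^\top\bar\Sigma(y-e)=e^\top\bar\Sigma e-D^2\le\gamma.
$$

Thus $y_0^\top T^{-1}y_0\le\alpha\gamma$.

By Cauchy–Schwarz, $\frac1{t+t_j}\le\frac{b^2}t+\frac{(1-b)^2}{t_j}$ for every real $b$. Taking $b=t/(t+\alpha)$ gives

$$
\sum_{j\le d}\frac{y_j^2}{t+t_j}\le\frac{b^2\alpha^2\gamma}t+(1-b)^2\alpha\gamma=\frac{\alpha^2\gamma}{t+\alpha}.
$$

Consequently,

$$
\sqrt\kappa\,g(t)\le\kappa\alpha t+\frac1{\alpha t}+\frac{\alpha\gamma}{t+\alpha}
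=1+\kappa+\frac{t\,\chi(t)}{t+\alpha}-\kappa(t-\alpha)^2. \tag{16}
$$

The equality follows by substituting for $\gamma$ and $\chi$ and factoring $t^3+\alpha^3$.

Put $c=\alpha^2/(1+\alpha^2)$. We claim that, for all $t>0$,

$$
\Big(\frac t{t+\alpha}-c\Big)(t^2-1)\le(t-\alpha)^2. \tag{17}
$$

The right side minus the left side, multiplied by $(1+\alpha^2)(t+\alpha)$, equals

$$
\alpha^2(t-\alpha)^2(t+\alpha)+(1-\alpha^2)\,t\,(1-\alpha t).
$$

If $\alpha t\le1$, both terms are nonnegative. If $\alpha t>1$, the first term dominates the second, because

$$
\alpha^2(t-\alpha)^2=\big((\alpha t-1)+(1-\alpha^2)\big)^2\ge4(\alpha t-1)(1-\alpha^2).
$$

This proves (17).

By (13), $0\le\kappa-t_i^{-2}\le\kappa$. Multiply (17) at $t=t_i$ by this factor and insert the result in (16). We get

$$
\sqrt\kappa\,g(t_i)\le1+\kappa+c\,\chi(t_i).
$$

Averaging with weights $w_i^2$ and using (15) gives $\sum_iw_i^2g(t_i)\le(1+\kappa)/\sqrt\kappa=2\omega$. By (14), the proof is complete. ∎

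The next lemma lets us add the exchange inequalities without a further loss. It uses the matrix geometric mean [19].

**Lemma A.3 (One decomposition for two nuclear norms).** *For any matrices $M,\Gamma$ of compatible sizes, we can write $M=\sum_ja_jb_j^\top$ with $a_j\in\operatorname{range}M$, $b_j\in\operatorname{range}M^\top$, and*

$$
\sum_j\|a_j\|\|b_j\|=\|M\|_*,\qquad\sum_j\|a_j\|\|\Gamma^\top b_j\|=\|M\Gamma\|_*.
$$

**Proof.** Assume $M\ne0$. A compact SVD gives $M=M_1M_2^\top$ with $M_1^\top M_1=M_2^\top M_2=:C\succ0$. Put $C'=M_2^\top\Gamma\Gamma^\top M_2$ and

$$
E=C^{-1/2}(C^{1/2}C'C^{1/2})^{1/2}C^{-1/2}.
$$

Then $E\succeq0$ and $ECE=C'$. Let $o_j$ be an orthonormal eigenbasis of $E$, with eigenvalues $\epsilon_j$. Set $a_j=M_1o_j$ and $b_j=M_2o_j$. These vectors satisfy $\sum_ja_jb_j^\top=M$ and

$$
\|a_j\|^2=\|b_j\|^2=o_j^\top Co_j,\qquad\|\Gamma^\top b_j\|^2=\epsilon_j^2\,o_j^\top Co_j.
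$$

The first sum in the statement is therefore $\operatorname{tr}C=\|M\|_*$. The second is $\operatorname{tr}(EC)=\operatorname{tr}\big[(C^{1/2}C'C^{1/2})^{1/2}\big]$. This equals $\|M\Gamma\|_*$, since $M\Gamma\Gamma^\top M^\top=M_1C'M_1^\top$ has the same nonzero eigenvalues as $C^{1/2}C'C^{1/2}$. ∎

The last lemma is a consequence of the Eckart–Young theorem. Related estimates for the rank constraint appear in [11, 12].

**Lemma A.4.** *Let $W$ have rank $d$ and smallest nonzero singular value $\sigma$. Let $P,R$ project onto the orthogonal complements of its column and row spaces. If $\theta\ge1$ and $\operatorname{rank}W'\le r\le d$, then*

$$
\theta\sigma\|PW'R\|_*-\tfrac12\|W-W'\|_F^2\le\tfrac12(\theta^2r-d)\sigma^2.
$$

**Proof.** Choose $O=POR$ with $\|O\|\le1$ and $\langle O,W'\rangle=\|PW'R\|_*$. Put $\widetilde W=W+\theta\sigma O$. The left side equals

$$
\langle\widetilde W,W'\rangle-\tfrac12\|W'\|_F^2-\tfrac12\|W\|_F^2
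\le\tfrac12\sum_{i\le r}\sigma_i(\widetilde W)^2-\tfrac12\sum_{i\le d}\sigma_i(W)^2,
$$

where the inequality is Eckart–Young. The matrices $W$ and $O$ have orthogonal row spaces and orthogonal column spaces. Hence, for $i\le r$,

$$
\sigma_i(\widetilde W)^2\le\max\{\sigma_i(W)^2,\theta^2\sigma^2\}\le\sigma_i(W)^2+(\theta^2-1)\sigma^2.
$$

Since $\sigma_i(W)\ge\sigma$ for $r<i\le d$, the total is at most $\frac12[r(\theta^2-1)-(d-r)]\sigma^2$. ∎

## B Proof of Theorem 3.3

### B.1 Main Proof

After an orthogonal change of input coordinates, let $\Sigma=\operatorname{diag}(a_1,\dots,a_m)\succ0$. Given $s_i>0$ and $\nu_j\ge0$, define

$$
Z=\operatorname{diag}(s_1,\dots,s_d,0,\dots,0),\quad G=\operatorname{diag}(\lambda I_d,\nu_{d+1},\dots,\nu_m),\quad Y=ZX+G\Sigma^{-1}X. \tag{18}
$$

By Lemma B.1, the balanced factorization of $Z$ is a local minimizer if

$$
\nu_j^2<(\lambda+s_ia_i)(\lambda+s_ia_j)\qquad\text{for all }i\le d<j. \tag{19}
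$$

For a nonnegative diagonal matrix $Z'=\operatorname{diag}(z_i)$, expanding the objective gives

$$
F(Z')=f_0+\sum_{i\le d}\big(\tfrac12a_iz_i^2-s_ia_iz_i\big)+\sum_{j>d}\big(\tfrac12a_jz_j^2-(\nu_j-\lambda)z_j\big). \tag{20}
$$

*Part 1.* Take $X=\operatorname{diag}(\sqrt\kappa I_d,I_d)$, $s_i=\sigma/\sqrt\kappa$ and $\nu_j=\lambda+\tau$, with $\sigma,\tau>0$. The nonzero singular values of $ZX$ all equal $\sigma$, and $F(Z)=f_0-d\sigma^2/2$. Condition (19) becomes

$$
\tau<\tau^\star(\sigma):=\sqrt{\lambda^2+2\omega\lambda\sigma+\sigma^2}-\lambda.
$$

First let $\sigma\to0$. Then $\tau^\star/\sigma\to\omega$, so we may choose admissible $\tau$ with $\tau/\sigma\to\omega$.

- Let $Z'$ have the entry $\tau$ in $r$ of the last $d$ positions. Then $F(Z')=f_0-r\tau^2/2$. This proves sharpness of (4). Taking $r=d$ proves sharpness of (5).
- Let $Z'=\operatorname{diag}(0,\sigma I_d)$. Then $F(Z)-F(Z')=d\sigma(\tau-\sigma)$ and $\frac12\|(Z-Z')X\|_F^2=d\sigma^2$. Their ratio tends to $\omega-1$, so the second bound in (3) is sharp.

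Now let $\sigma\to\infty$. Then $\tau^\star-\sigma\to(\omega-1)\lambda$, and we may choose admissible $\tau$ such that $\tau-\sigma$ has the same limit. For $Z'=\operatorname{diag}(0,\tau I_d)$,

$$
\frac{F(Z)-F(Z')}{\lambda\|Z'\|_*}=\frac{(\tau-\sigma)(\tau+\sigma)}{2\lambda\tau}\longrightarrow\omega-1.
$$

Thus the first bound in (3) is sharp.

*Part 2.* Order the coordinates so that $a_d\ne a_{d+1}$. Put $s_d=1/\sqrt{a_d}$, $\nu_{d+1}=\lambda+\tau\sqrt{a_{d+1}}$, and $\nu_j=0$ for $j>d+1$.

At $\tau=1$, condition (19) for the pair $(d,d+1)$ is the strict inequality $2\sqrt{a_da_{d+1}}<a_d+a_{d+1}$. It therefore holds for some $\tau>1$. Taking $s_1,\dots,s_{d-1}$ large ensures (19) for all other pairs.

By (20), replacing coordinate $d$ by coordinate $d+1$, with its optimal coefficient, lowers $F$ by $(\tau^2-1)/2>0$. The local minimizer is therefore not global. ∎

**Remark.** In Part 1, take $\lambda=1$, $\sigma=\kappa^{1/6}$ and $\tau/\tau^\star\to1$ as $\kappa\to\infty$. Then $F(Z)\sim\frac d2\kappa^{2/3}$, while $F(\operatorname{diag}(0,\tau I_d))\sim\frac{3d}2\kappa^{1/3}$. This gives the lower bound of order $\kappa^{1/3}$ stated in Section 5.

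### B.2 Supporting Lemma

**Lemma B.1.** *Under (18) and (19), the point $A=B=\begin{bmatrix}S^{1/2}\\0\end{bmatrix}$, with $S=\operatorname{diag}(s_i)$, is a local minimizer of $f$.*

**Proof.** We have $(Y-ZX)X^\top=G$, $GB=\lambda A$ and $G^\top A=\lambda B$, so the point is critical.

Write $\Delta_A=(p_{ji})$ and $\Delta_B=(q_{ji})$, with top $d\times d$ blocks $P_0$ and $Q_0$. Put $\Sigma_0=\operatorname{diag}(a_1,\dots,a_d)$. The Hessian (6) equals

$$
\begin{aligned}
&\|(P_0S^{1/2}+S^{1/2}Q_0^\top)\Sigma_0^{1/2}\|_F^2+\lambda\|P_0-Q_0\|_F^2\\
&\qquad+\sum_{i\le d<j}\big[(\lambda+s_ia_i)p_{ji}^2-2\nu_jp_{ji}q_{ji}+(\lambda+s_ia_j)q_{ji}^2\big].
\end{aligned}
$$

Each bracket is positive definite by (19). So the Hessian is positive semidefinite, and its kernel consists of the pairs $(A\Omega,B\Omega)$ with $\Omega^\top=-\Omega$. This kernel is the tangent space of the orbit $\{(AO,BO):O^\top O=I\}$.

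Rotate any nearby point so that it is as close as possible to $(A,B)$. This preserves $f$ and makes the displacement orthogonal to the kernel. The Hessian is positive definite on that complement, so Taylor's theorem gives local minimality. ∎

## C Proof of Theorem 3.4

### C.1 Main Proof

We may assume $d\le m$. The condition $f(A,B)\le c$ is then a polynomial inequality of polynomial size, so the problem belongs to $\exists\mathbb R$.

For hardness, we use the following theorem of Schaefer [20]. It is $\exists\mathbb R$-complete to decide whether given homogeneous quartic polynomials with rational coefficients have a common nonzero real root.

Such a quartic in $\xi$ is a quadratic form in the entries of $\xi\xi^\top$. A nonzero symmetric matrix has the form $\pm\xi\xi^\top$ exactly when its $2\times2$ minors vanish. Hence the following problem is $\exists\mathbb R$-hard: given symmetric integer matrices $C_1,\dots,C_L$ of order $n$, decide whether

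$$
x^\top C_jx=0\quad(1\le j\le L)\qquad\text{for some }x\in\mathbb R^n\setminus\{0\}. \tag{21}
$$

Let $\Phi$ be the matrix given by Lemma C.2. Set

$$
X=\Phi^\top,\qquad Y=I+\lambda\Phi^{-1},\qquad d=Ln+1,\qquad c=f_0-d/2.
$$

These data are rational and computable in polynomial time, and $\kappa\le1+\varepsilon$. By Lemma C.1, $f_d^\star\le c$ exactly when $\Phi$ has $d$ orthonormal eigenvectors. By Lemma C.2, this is equivalent to (21). ∎

### C.2 Supporting Lemmas

**Lemma C.1.** *Let $\Phi$ be a real square matrix with positive eigenvalues. Put $X=\Phi^\top$ and $Y=I+\lambda\Phi^{-1}$. Then $f_d^\star\ge f_0-d/2$, with equality exactly when $\Phi$ has $d$ orthonormal eigenvectors.*

**Proof.** Let $Z=\sum_{i=1}^ks_iu_iv_i^\top$ be a compact SVD with $k\le d$. Since $YX^\top=\Phi+\lambda I$, expanding the objective gives

$$
F(Z)=f_0-\frac k2+\frac12\sum_{i=1}^k\Big(\|s_i\Phi v_i-u_i\|^2+\lambda s_i\|u_i-v_i\|^2\Big).
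$$

This is at least $f_0-d/2$. Equality holds exactly when $k=d$, $u_i=v_i$ and $\Phi v_i=v_i/s_i$ for all $i$. Conversely, any $d$ orthonormal eigenvectors give such a $Z$. The minimum defining $f_d^\star$ is attained because $F$ is coercive, so the claim follows. ∎

**Lemma C.2.** *From $C_1,\dots,C_L$, one can compute in polynomial time an integer matrix $\Phi$ with positive eigenvalues such that:*

- *$\Phi^\top\Phi$ has condition number at most $1+\varepsilon$;*
- *$\Phi$ has $Ln+1$ orthonormal eigenvectors if and only if (21) holds.*

**Proof.** Split $\mathbb R^{(2L+1)n}$ into blocks of size $n$, indexed by $1,1',\dots,L,L',0$. Define linear maps from $\mathbb R^n$ as follows, with zeros in all unspecified blocks.

- $E_jw$ has $w$ in block $j$.
- $E_{j'}v$ has $v$ in blocks $j$ and $j'$.
- $E_0x$ has $x$ in block $0$ and in every block $j$, and has $(C_j-I)x$ in every block $j'$.

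Images belonging to different values of $j\ge1$ are orthogonal. The remaining inner products between distinct images are

$$
\langle E_jw,E_{j'}v\rangle=w^\top v,\qquad
\langle E_jw,E_0x\rangle=w^\top x,\qquad
\langle E_{j'}v,E_0x\rangle=v^\top C_jx. \tag{22}
$$

The matrix $E=[E_1,E_{1'},\dots,E_L,E_{L'},E_0]$ is upper triangular with unit diagonal, so it has an integer inverse. Put

$$
\Phi_0=E\operatorname{diag}(I_n,2I_n,\dots,(2L+1)I_n)E^{-1},\qquad\Phi=hI+\Phi_0.
$$

The singular values of $\Phi$ lie within $\|\Phi_0\|_F$ of $h$. A positive integer $h$ of polynomial bit length therefore gives the required condition number. The eigenvalues of $\Phi$ are positive, and its eigenspaces are the images of the $2L+1$ maps above.

By (22), an orthonormal family of eigenvectors determines subspaces $\mathcal W_j,\mathcal V_j,\mathcal X$ of $\mathbb R^n$ with

$$
\mathcal W_j\perp(\mathcal V_j+\mathcal X),\qquad\mathcal V_j\perp C_j\mathcal X. \tag{23}
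$$

The size of the family is the sum of their dimensions. Conversely, any subspaces satisfying (23) give such a family, by choosing an orthonormal basis of each image.

Suppose $x$ solves (21). Take $\mathcal X=\mathcal V_j=\operatorname{span}(x)$ and $\mathcal W_j=x^\perp$. These subspaces satisfy (23), and their dimensions sum to $Ln+1$.

For the converse, the first condition in (23) gives

$$
\dim\mathcal W_j+\dim\mathcal V_j\le n-\big(\dim\mathcal X-\dim(\mathcal X\cap\mathcal V_j)\big).
$$

Codimension in $\mathcal X$ is subadditive under intersections. Summing over $j$ therefore gives

$$
\dim\mathcal X+\sum_j(\dim\mathcal W_j+\dim\mathcal V_j)\le Ln+\dim(\mathcal X\cap\mathcal V_1\cap\dots\cap\mathcal V_L).
$$

If the left side is $Ln+1$, the intersection contains a vector $x\ne0$. The second condition in (23) then gives $x^\top C_jx=0$ for every $j$. ∎
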